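# Smallest Slot Costs for Integrated Link Scheduling and Power Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we determine how far the objective coefficients can be reduced in the mixed integer linear programming (MILP) formulation of Behzad, Rubin, and Chakravarty. That formulation shortens the frame by charging more for later time slots, and its largest cost for $n$ links is $n!\,n^{n-1}$. We consider nonnegative integer costs fixed in advance from $n$, with transmit power serving only to break ties. We find the smallest costs that always yield a shortest frame, and prove that the largest of them is $\Lambda^n$ up to polynomial factors, where $\Lambda=2.2001\ldots$. We then allow the frame to exceed the optimum by a fixed factor $r$. The required cost is quasi-polynomial in $n$ for $1<r\le 2$, polynomial for $2<r<4$, and logarithmic for $r\ge4$. Our upper bounds hold for arbitrary propagation gains. Our worst-case lower bounds hold even for nodes on a line with power-law path loss.**

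***Index Terms*—Graph coloring, integer programming, link scheduling, lower bounds, power control.**

## I. Introduction

A spatial TDMA frame assigns a time slot and a power level to every link, so that each receiver attains a required signal-to-interference and noise ratio (SINR). Behzad, Rubin, and Chakravarty [1] find a shortest frame by a MILP in which no variable represents the frame length. Instead, a transmission in slot $t$ is charged $c_t$, where $c_1=1$ and $c_t=tn\,c_{t-1}$ for a network of $n$ links. Their Theorem 5 shows that a cheapest schedule is then a shortest one. Steeply increasing costs were used for a similar purpose in assembly line balancing [2]. However, for the 100-link networks examined in [1], the prescribed costs exceed $10^{355}$. This raises the question of how much of this growth is necessary.

The closest earlier results concern graph coloring with costs on the colors [3]. For $c_t=t$, a cheapest coloring may need arbitrarily many more colors than the chromatic number ([4], [5]), and [6] extends this phenomenon to general increasing costs. These studies fix the costs and let the graph grow, whereas here the costs may be tailored to $n$. In [7], the number of colors in a cheapest coloring under $c_t=t$ is bounded by comparing profiles of class sizes; we use the same comparison for our sufficient condition. To our knowledge, the least possible size of the costs has not been determined, either for graphs or for wireless networks.

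In this paper, we study $W_r(n)$, the least value of the largest cost over all nonnegative integer cost vectors that guarantee a frame within a factor $r$ of the optimum on every $n$-link network. For fixed $r$ and $n\to\infty$, we prove the following, where $\lambda=\lceil-2\log_r(r-2)\rceil$.

| Ratio | $W_r(n)$ | Proved in |
|---|---|---|
| $r=1$ | given by an exact recurrence; $\Lambda^{n+O(\log n)}$ | Theorem 4, Corollary 4.1 |
| $1<r<2$ | $\exp\big((1+o(1))\ln^2 n/(2\ln r)\big)$ | Theorems 5, 8 |
| $r=2$ | $n^{\Theta(\log n)}$ | Theorems 5, 11 |
| $2<r<4$ | between $n^{\max\{1/3,\lambda-1\}-o(1)}$ and $O(n^{\lambda+1}\log n)$ | Theorems 6, 12 |
| $r\ge4$ | $\Theta(\log n)$ | Theorem 6, Lemma 7 |

For $r=1$, the answer is unchanged if each link may have its own predetermined costs. These results concern the variables of [1]. Large coefficients can be avoided by adding a variable that records whether each slot is used.

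Three further ideas are borrowed. Forcing a vertex into a late color by attaching many copies of smaller gadgets goes back to [4]–[6]. The constant 4 comes from the online bidding problem [8], whose doubling strategy we generalize. Collinear networks with links of widely different lengths are a standard source of SINR lower bounds (see, e.g., [9]). The main new step is Lemma 10, which converts any cost vector with a guarantee $r\le4$ into a fractional cover by a family of intervals, any two of which are nested or disjoint.

Section II describes the model, and section III treats shortest frames. Sections IV and V give the upper and lower bounds for $r>1$. Section VI lists numerical values, and section VII concludes.

## II. System Model

We use the model of [1], with $n\ge2$ links and $n$ slots. A set of links is *feasible* if no two of them share a node and some powers in $[0,P_{\max}]$ give each of them an SINR of at least $\gamma$. Noise is positive, and each link is feasible alone. Subsets of feasible sets are feasible.

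A *schedule* assigns the links to slots so that every slot is feasible. Its *length* is the number of nonempty slots, since empty slots can be deleted from the frame. The minimum length is denoted by $T^*$.

Let $X_u^{(t)}\in\{0,1\}$ indicate that link $u$ uses slot $t$, and let $P_u^{(t)}$ be its power. The MILP minimizes

$$\sum_{t=1}^n\sum_u\big(c_tX_u^{(t)}+\varepsilon P_u^{(t)}\big),\qquad 0<\varepsilon<(n^2P_{\max})^{-1}. \tag{1}$$

A *cost vector* consists of integers $0\le c_1\le\dots\le c_n$. The ordering loses no generality, because the slots are interchangeable. We write $d_t=c_{t+1}-c_t$ and $S_k=c_1+\dots+c_k$, with $S_0=0$.

The power term in (1) is less than one. Hence an *optimum solution* first minimizes the total slot cost and then the total power. In particular, it schedules each link exactly once.

*Definition 1.* A cost vector *guarantees ratio $r$* if, on every network with $n$ links, every optimum solution has length at most $rT^*$. The least $c_n$ among such vectors is $W_r(n)$.

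Fix arbitrary positive $\alpha,\gamma,\eta,P_{\max}$. A network is *collinear* if its nodes lie on a line, the gain at distance $x$ is $x^{-\alpha}$, and every receiver has noise $\eta$. Our lower bounds use the guarantee only on collinear networks.

**Lemma 1.** Suppose slot $t$ is empty in an optimum solution for a collinear network. Then every nonempty slot has cost at most $c_t$, and every slot holding two or more links has cost less than $c_t$.

*Proof.* Otherwise, move one link from the offending slot to slot $t$. Either the slot cost drops, or it is unchanged and the moved link, now free of interference, needs strictly less power. ■

*Definition 2.* A *tree of cliques* is a graph obtained as follows. Starting from the empty graph, repeatedly add a new clique, either isolated or completely joined to one old vertex. Finally, replace each vertex by a nonempty clique, joining two such cliques completely when the original vertices were adjacent.

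Greedy coloring in the order of construction shows that the chromatic number of such a graph equals the size of its largest clique.

**Lemma 2.** For every tree of cliques, there is a collinear network with one link per vertex whose feasible sets are exactly the independent sets.

The proof is given in Appendix A.

## III. The Smallest Costs for a Shortest Frame

For $1\le k\le n$, write $n=q_kk+s_k$ with $0\le s_k<k$. Let $H=\lfloor n/2\rfloor$.

**Lemma 3.** For $1\le k\le H$, there is a collinear network of $k$ *long* links and $n-k$ *short* links with the following properties:

1) $T^*=k$. In every schedule of length $k$, exactly $s_k$ slots hold $q_k+1$ links, and the other nonempty slots hold $q_k$.

2) The short links together are feasible. The schedule that puts them in one slot, and each long link in a slot of its own, needs less total power than any schedule of length $k$.

The proof is given in Appendix B. Adding a constant to all costs does not change the optimum solutions, so we normalize $c_1=0$ in this section.

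**Theorem 4.** A cost vector with $c_1=0$ guarantees ratio 1 if and only if

$$S_{k+1}\ge q_kS_k+S_{s_k}+1,\qquad k=1,\dots,H. \tag{2}$$

Let $c^*$ satisfy (2) with equality, with $c_t^*=c_{H+1}^*$ for $t>H$. Then $W_1(n)=c_n^*$. Moreover, if predetermined link-dependent integer costs $c_{u,t}\in[0,W]$ guarantee ratio 1, then $W\ge c_n^*$.

*Proof.* Assume (2). The same inequality then holds for $H<k<n$, because there $q_k=1$, $s_k\le H$, and $c_{k+1}\ge c_{H+1}>S_H$.

Let $T^*=k<n$, and place a shortest schedule in slots $1,\dots,k$ in order of decreasing load. Every initial segment of slots holds at least as many links as it would under the balanced loads $q_k+1,\dots,q_k+1,q_k,\dots,q_k$. Hence this schedule costs at most $q_kS_k+S_{s_k}$. Every longer schedule costs at least $S_{k+1}$, so ratio 1 is guaranteed. The vector $c^*$ is nondecreasing, since $q_k\ge2$ for $k\le H$. Thus $W_1(n)\le c_n^*$.

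Conversely, let costs $c_{u,t}\in[0,W]$ guarantee ratio 1. Subtract from the costs of each link their minimum. By Lemma 2, there is a network in which all links are simultaneously feasible. Its optimum solution has cost zero and uses one slot. Hence some slot, say slot 1, costs zero for every link.

Let $m_k$ be the least cost of placing some $k$ distinct links in $k$ distinct slots. Then $m_0=m_1=0$ and $m_{k+1}-m_k\le W$.

Fix $k\le H$ and a placement attaining $m_{k+1}$. We may assume that it uses slot 1. Label the network of Lemma 3 so that the other $k$ links of this placement are the long links. Putting all short links in slot 1 gives a schedule of length $k+1$ and cost $m_{k+1}$.

By property 1, every schedule of length $k$ splits into $q_k$ placements of $k$ links and one of $s_k$ links. It therefore costs at least $q_km_k+m_{s_k}$. By property 2, a tie favors the longer schedule. Consequently,

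$$m_{k+1}\ge q_km_k+m_{s_k}+1 .$$

For link-independent costs we have $m_k=S_k$, which proves the necessity of (2). In general, induction gives $m_k\ge S_k^*$ for $k\le H+1$, where $S^*_k$ are the partial sums of $c^*$. Hence

$$W\ge m_{H+1}-m_H\ge(q_H-1)S_H^*+S_{s_H}^*+1=c_n^*.\qquad ■$$

**Corollary 4.1.** We have $\ln W_1(n)=n\ln\Lambda+O(\ln n)$, where

$$\Lambda=\prod_{j\ge2}\Big(\frac{j}{j-1}\Big)^{1/j}=2.2001\ldots$$

*Proof.* We have $S_2^*=1$ and $S_{k+1}^*\ge2S_k^*$ for $k\le H$. Hence, for $2\le k\le H$,

$$1\le\frac{S_{k+1}^*}{q_kS_k^*}\le1+\frac{2^{s_k-k}+2^{2-k}}{q_k}.$$

Among indices with the same quotient $q$, the numbers $k-s_k=(q+1)k-n$ are distinct positive integers. So the fractions on the right sum to at most $\sum_{q=2}^n1/q+1\le\ln n+1$.

Put $\Pi=\prod_{k=2}^Hq_k$. Then $\Pi\le S_{H+1}^*\le en\Pi$, and also $S_{H+1}^*/2\le c_n^*\le S_{H+1}^*$. Finally,

$$\ln(n\Pi)=\sum_{k=1}^n\ln\lfloor n/k\rfloor=\sum_{j=2}^n\lfloor n/j\rfloor\ln\frac j{j-1}=n\ln\Lambda+O(\ln n).\qquad ■$$

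## IV. Cost Vectors for Near-Optimum Frames

**Theorem 5.** For fixed $r>1$, we have $\ln W_r(n)\le(1+o(1))\ln^2n/(2\ln r)$.

*Proof.* Fix $1<\rho<r$, and put $\zeta=r/\rho-1$. Give cost $v_j$ to the slots in $(\rho^{j-1},\rho^j]$, where $v_0=1$ and $v_{j+1}=\lceil n/(\zeta\rho^j)\rceil v_j$.

If $T^*\in(\rho^{j-1},\rho^j]$, an optimum solution costs at most $nv_j$. It therefore puts at most $\zeta\rho^j$ links in slots beyond $\rho^j$. Its length is at most $(1+\zeta)\rho^j<rT^*$. Summing logarithms gives $\ln c_n=\ln^2n/(2\ln\rho)+O(\ln n)$. Now let $\rho$ approach $r$. ■

For $r>2$, the increments $d_t$ can be restarted from 1 after a bounded number of jumps.

**Theorem 6.** For fixed $2<r\le4$, we have $W_r(n)=O(n^{\lambda+1}\log n)$, where $\lambda=\lceil-2\log_r(r-2)\rceil$. In particular, $W_r(n)=O(\log n)$ for all $r\ge4$.

*Proof.* Let $C=\lambda+2\ge1$. We define the increments in phases. A phase starts from integers $(a,k_1)$ with $2a\le rk_1$, initially $(0,1)$. For $i=1,\dots,C$, put

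$$b_i=\lfloor rk_i\rfloor,\qquad k_{i+1}=b_i-a+1,\qquad d_{b_i}=(n+1)^{i-1}.$$

The next phase starts from $(b_C,k_{C+1})$. All other increments are zero, and $c_1=0$.

We check that the starting condition persists. With $\kappa=a/(r-1)$, we have $k_{i+1}-\kappa>r(k_i-\kappa)$. Also, $k_1-\kappa$ is positive and at least $\kappa(r-2)/r$. So the $k_i$ and $b_i$ increase strictly, and

$$k_{C+1}\ge\kappa\big(1+r^{\lambda+1}(r-2)\big)\ge\kappa\Big(1+\frac r{r-2}\Big)=\frac{2a}{r-2}.$$

Hence $b_C<k_{C+1}+a\le rk_{C+1}/2$, as required. Since $b_1\ge\max\{2,2a\}$, only $O(\log n)$ phases meet the first $n$ slots. Thus $c_n=O(n^{C-1}\log n)$.

For any network, $k_i\le T^*<k_{i+1}$ for some phase and some $i$. Then $a+T^*\le b_i\le rT^*$. Suppose an optimum solution uses a slot beyond $b_i$, and consider the links in slots beyond $a$. Their total cost, in excess of $c_{a+1}$ each, is at least $(n+1)^{i-1}$. Rescheduling them in slots $a+1,\dots,a+T^*$ reduces this excess to at most

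$$n\sum_{1\le l<i}(n+1)^{l-1}=(n+1)^{i-1}-1,$$

which is a contradiction. ■

## V. Lower Bounds for Near-Optimum Frames

### A. The Logarithmic Bound and Ratios below Two

**Lemma 7.** Let $c$ guarantee ratio $r$, and let $m=\lfloor rk\rfloor$ with $k(m+1)\le n$. Then $c_k<c_{m+1}$. Consequently, $W_r(n)=\Omega(\log n)$ for every fixed $r$.

*Proof.* Apply Lemma 2 to $m+1$ disjoint $k$-cliques, padded with isolated vertices. Then $T^*=k$. In an optimum solution, each clique has a link in a slot of index at least $k$. Two of these $m+1$ links share a slot, and some slot $t\le m+1$ is empty. Lemma 1 gives $c_k<c_t\le c_{m+1}$. Iterating $k\mapsto\lfloor rk\rfloor+1$ from $k=1$ yields $\Omega(\log n)$ strict increases. ■

**Theorem 8.** For fixed $1<r<2$, we have $\ln W_r(n)\ge(1-o(1))\ln^2n/(2\ln r)$.

*Proof.* Let $c$ guarantee ratio $r$. Fix $\zeta>0$ with $r(1+\zeta)<2$, and put $Q=\lceil1+1/\zeta\rceil$ and $\rho=r+4\zeta$. Constants below depend only on $r$ and $\zeta$. For a large constant integer $a_0$ and an integer $a$ with $a_0\le a\le n/(8Q)$, define

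$$g=\lceil\zeta a\rceil,\quad k=a+g,\quad m=\lfloor rk\rfloor,\quad M=m+g,\quad y=\Big\lfloor\frac g{Q+1}\Big\rfloor,\quad N=\Big\lfloor\frac n{2Qa}\Big\rfloor .$$

Then $M-a\le k\le2a$, $M\le\rho a\le n$, $y=\Omega(a)$, and $N-1=\Omega(n/a)$.

Take a central clique of size $M-a$, and split it into at most $Q$ groups of size at most $g$. Join each group completely to $N$ private $a$-cliques. Pad with isolated vertices to obtain $n$ vertices. Lemma 2 gives a network with $T^*\le k$. Hence some schedule of minimum cost uses only slots $1,\dots,m$.

For a group $\Gamma$, let $e(\Gamma)$ be the sum of $c_a-c_t$ over the slots $t\le a$ that it occupies in this schedule. Let $E=\sum_\Gamma e(\Gamma)$. At most $m-a+y$ central links lie beyond slot $a-y$, so at least $g-y\ge Qy$ do not. Therefore $E\ge y(c_a-c_{a-y})$.

A clique attached to $\Gamma$ must avoid the slots of $\Gamma$, and so it costs at least $S_a+e(\Gamma)$. The central clique costs at least $(M-a)c_a-E$. Compare with the schedule that puts the attached cliques in slots $1,\dots,a$, the central clique in slots $a+1,\dots,M$, and the isolated vertices in slot 1. Minimality gives $(N-1)E\le(M-a)(c_M-c_a)$. Hence

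$$c_a-c_{a-y}\le O(a/n)\,(c_M-c_a). \tag{3}$$

Put $F(x)=c_{\lfloor x\rfloor}-c_{a_0}$. Starting from $a=\lfloor x\rfloor$, apply (3) and replace $a$ by $a-y$ until the index is at most $a_0$. The indices decrease geometrically, so summation gives a constant $A$ such that

$$F(x)\le(Ax/n)\,F(\rho x),\qquad a_0\le x\le n/(8Q).$$

By Lemma 7, $F(x_0)\ge1$ for $x_0=\lfloor ra_0\rfloor+1$ and large $n$. Applying the last inequality at $x_0,\rho x_0,\rho^2x_0,\dots$ yields $\ln c_n\ge\ln^2n/(2\ln\rho)-O(\ln n)$. Now let $\zeta$ approach zero. ■

### B. A Covering Condition

Larger ratios require graphs with several layers. The next lemma constructs them for an arbitrary cost vector.

**Lemma 9.** Let $k\ge2$ and $0=a_0<a_1<\dots<a_{h+1}=m<n$ be integers, and let $1\le U_1\le\dots\le U_{h+1}$. Assume that

1) $a_i-a_{i-1}\le k-1$ and $d_{a_i}>0$ for $1\le i\le h$;

2) either $m-a_h\le k-1$ or $c_{a_h+1}=c_{m+1}$;

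3) $d_t\le d_{a_j}U_i/U_j$ whenever $1\le j<i\le h+1$ and $a_j\le t\le a_i$.

If $n\ge(m+1)^{2h+1}U_{h+1}$, there is a collinear network with $n$ links and $T^*\le k$ on which every optimum solution has length greater than $m$.

*Proof.* For $1\le j<i\le h+1$, put

$$N_{ij}=\Big\lfloor\frac{c_{a_i+1}-c_{a_j}}{d_{a_j}}\Big\rfloor+1\le(m+1)\frac{U_i}{U_j}.$$

Define vertices of *rank* $i$ recursively. For every $j<i$, such a vertex is completely joined to $N_{ij}$ private cliques, each consisting of $a_j-a_{j-1}$ vertices of rank $j$.

Take $m+1-a_h$ *top* vertices of rank $h+1$. Make them a clique if $m-a_h\le k-1$, and leave them nonadjacent otherwise. The result is a tree of cliques with chromatic number at most $k$.

Let $Z_i$ count a vertex of rank $i$ together with its descendants. Then $Z_i=1+\sum_{j<i}N_{ij}(a_j-a_{j-1})Z_j$, and induction gives $Z_i\le(m+1)^{2i-2}U_i$. So the graph has at most $n$ vertices. Pad it with isolated vertices and apply Lemma 2.

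Let $f_i(t)$ be the least cost of scheduling a vertex of rank $i$ and its descendants, given that the vertex uses slot $t$. We claim that, for some constant $\kappa_i$,

$$f_i(t)=\kappa_i+c_t\ \ \text{if } t>a_{i-1},\qquad f_i(t)>\kappa_i+c_{a_i+1}\ \ \text{if } t\le a_{i-1}. \tag{4}$$

This is clear for $i=1$. Assume it for all $j<i$. The cheapest slots under $f_j$ are, in order, $a_{j-1}+1,\dots,a_j+1$. So an attached clique of rank $j$ attains its unconstrained minimum unless $t\in(a_{j-1},a_j]$, in which case it costs $c_{a_j+1}-c_t$ more.

Let $\kappa_i$ be the sum of these unconstrained minima. The first part of (4) follows. For $t\in(a_{j-1},a_j]$ with $j<i$, we have

$$f_i(t)-\kappa_i=c_t+N_{ij}(c_{a_j+1}-c_t)\ge c_{a_j}+N_{ij}d_{a_j}>c_{a_i+1},$$

which proves the second part.

In an optimum solution, no top vertex uses a slot $t\le a_h$. Indeed, some slot in $(a_h,m+1]$ would then contain no top vertex. By (4), moving the vertex there and rescheduling its descendants would lower the cost.

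Slots $1,\dots,a_h$ are strictly cheaper than those of the top vertices, so they are nonempty by Lemma 1. If the top vertices use distinct slots, the length is at least $m+1$. If two of them share a slot, then $c_{a_h+1}=c_{m+1}$, and Lemma 1 shows that none of the first $m+1$ slots is empty. ■

*Definition 3.* For $\theta\ge0$, the *$\theta$-walls* are the index 0 and the indices $t$ with $d_t>\theta$. A *$\theta$-block* is an interval of slots $(a,b]$ between consecutive $\theta$-walls. A *block* is a $\theta$-block for some $\theta$. Given $r$, an interval $(a,b]$ *serves* an integer $k$ if

$$b-a\ge k\quad\text{and}\quad b\le rk .$$

By Lemma 7, we may assume $c_n\ge1$. Give each interval $B$ the *weight* $w_0(B)+w_1(B)$, where

$$w_0(B)=\mathbf 1[B\text{ is a 0-block}],\qquad w_1(B)=\frac1{\ln n}\int_1^{c_n}\mathbf 1[B\text{ is a }\theta\text{-block}]\,\frac{d\theta}\theta .$$

The set of walls shrinks as $\theta$ grows, so any two blocks are nested or disjoint. A slot $t$ lies in at most one $\theta$-block for each $\theta$. Hence

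$$\sum_{B\ni t}w_0(B)\le1,\qquad\sum_{B\ni t}w_1(B)\le\log_nc_n. \tag{5}$$

**Lemma 10.** If $c$ guarantees ratio $r\le4$, the blocks serving any $k\ge2$ have total weight at least $1-15\log_n(4k+1)$.

*Proof.* We may assume that $n>(4k+1)^{15}$ and that no 0-block serves $k$. Put $m=\lfloor rk\rfloor$ and $a_0=0$. As long as $m-a_i\ge k$ and $c_{a_i+1}<c_{m+1}$, choose $a_{i+1}$ to maximize $d_t$ over $a_i<t\le a_i+k-1$. This maximum is positive. Otherwise, the first 0-wall after $a_i$ would lie in $[a_i+k,m]$ and would end a 0-block serving $k$.

Suppose the process stops at $a_h$, and set $a_{h+1}=m$. Let $\delta_i$ be the maximum of $d_t$ on $(a_{i-1},a_i]$, so that $\delta_i=d_{a_i}\ge1$ for $i\le h$. Define

$$U_1=1,\qquad U_{i+1}=U_i\max\{1,\delta_{i+1}/\delta_i\}.$$

Conditions 1–3 of Lemma 9 hold. They continue to hold if we delete terms among $a_1,\dots,a_{h-1}$, with their $U_i$, while keeping the gaps up to $a_h$ at most $k-1$. When no further deletion is possible, any two consecutive such gaps sum to at least $k$. Since $a_h<4k$, at most seven of these gaps remain. Lemma 9, applied to the thinned sequence, and the guarantee therefore imply

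$$U_{h+1}>n/(4k+1)^{15}. \tag{6}$$

Return to the original sequence, and let $\delta_i\le\theta<\delta_{i+1}$. The interval $(a_{i-1},a_{i-1}+k-1]$ contains $a_i$ but no $\theta$-wall, while $(a_i,a_{i+1}]$ contains a $\theta$-wall. So the first $\theta$-wall in $(a_i,a_{i+1}]$ ends a $\theta$-block that serves $k$. For a given $\theta$, different indices $i$ give different blocks.

Integrating over $\theta$, the weight serving $k$ is at least $\sum_i\log_n\max\{1,\delta_{i+1}/\delta_i\}=\log_nU_{h+1}$. Relation (6) completes the proof. ■

### C. Ratios from Two to Four

By (5), a lower bound on $c_n$ follows once we find a single slot that lies in blocks of large total weight.

**Theorem 11.** $W_2(n)=n^{\Omega(\log n)}$.

*Proof.* Let $n$ be large, $K=\lfloor n^{1/40}\rfloor$, and $x_0=\lceil\sqrt K\rceil$. By Lemma 10, every $k\in[2,K]$ is served with weight at least $1/2$. Since $r=2$, a block $(a,b]$ serving $k$ satisfies $a\le k\le b\le2k$. It suffices to find a slot lying in blocks of total weight $\Omega(\log n)$.

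First, suppose some block $B=(a,b]$ has $x_0\le a\le K/2$ and $b>4a$. Consider $k_i=a+3^i$ for $1\le3^i\le a$. A block serving $k_i$ ends after $a$ and before $b$, so it lies inside $B$. Its left end is then at most $2a$ and its right end is at least $a+k_i$, so it contains slot $2a+1$. Its length is at most $2k_i-a<k_{i+1}$, so it serves no later $k_j$. Slot $2a+1$ thus carries weight at least $\frac12\log_3x_0$.

Now suppose there is no such block. Call a block *old* if its left end is less than $x_0$. We claim that, for each integer $x\in[20x_0,K/2]$, some $k\in[x/5,x]$ is served by old blocks only.

If $x$ itself is served by a block that is not old, let $(a,b]$ be a maximal non-old block containing that block. Then $x_0\le a\le x\le b\le4a$. Take $k=a-1$. A non-old block serving $k$ would have left end less than $a$ and right end at least $x_0+k>a$. It would properly contain $(a,b]$, which is impossible. This proves the claim.

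Apply the claim to $x=20^ix_0$, $i\ge1$. We obtain $\Omega(\log n)$ values $k\ge x_0$, any two of which differ by a factor of at least four. No block serves two of them, and every block serving one of them contains slot $x_0$. ■

**Theorem 12.** For fixed $2<r<4$, we have $W_r(n)\ge n^{\max\{1/3,\lambda-1\}-o(1)}$.

*Proof.* Consider cost vectors that guarantee ratio $r$, along a sequence $n\to\infty$ with $\log_nc_n\to\beta<\infty$. We must show that $\beta\ge\max\{1/3,\lambda-1\}$.

Pass to a subsequence along which $w_0(B)$ and $w_1(B)$ converge for every integer interval $B$. From now on, weights are these limits, and blocks are the intervals of positive limiting weight. Blocks are still nested or disjoint, and (5) holds with $\beta$ in place of $\log_nc_n$. Only finitely many intervals serve a given $k$. So, by Lemma 10, every $k\ge2$ is served with weight at least 1.

Call $(a,b]$ *wide* if $b\le(r-1)(b-a+1)$, or equivalently,

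$$b\ge\frac{(r-1)(a-1)}{r-2}. \tag{7}$$

Suppose a family of blocks serves every $k\ge k_1$. Its *greedy sequence* is defined by letting $B_i$ be a longest member serving $k_i$, and $k_{i+1}=|B_i|+1$. It has two properties:

(P1) No member serves two of the $k_i$.

(P2) A member serving $k_{i+1}$ either contains $B_i$ or lies to its right. The latter requires $B_i$ to be wide.

Property (P1) follows from the choice of $B_i$. For (P2), such a member is too long to lie inside $B_i$. If it lay to the left, it would serve $k_i$ and be longer than $B_i$. If it lies to the right, then the right end $b_i$ of $B_i$ satisfies $b_i+k_{i+1}\le rk_{i+1}$, so $B_i$ is wide.

*Step 1: $\beta\ge1/3$.* Every block serving $k$ contains one of the slots $k,2k,3k$. If $\beta<1/3$, every $k\ge2$ is therefore served by a block with $w_0=1$. Such blocks are disjoint. By (P2), their greedy sequence moves to the right, and $b_{i+1}\le r(b_i-b_{i-1}+1)$.

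We now use the online bidding argument of [8], which is credited there to Y. Azar. The ratios $z_i=b_i/b_{i-1}>1$ satisfy

$$z_{i+1}\le r(1-1/z_i)+r/b_i\le(r/4)z_i+r/b_i .$$

Since $r<4$ and $b_i\to\infty$, this forces $z_i\to0$, a contradiction. For $r\ge3$ we have $\lambda=0$ and are done, so assume $r<3$.

*Step 2: there are wide blocks with arbitrarily large left ends.* Fix $A$. By (5), the blocks with left end less than $A$ have finite total weight, and each serves finitely many integers. So the remaining blocks serve every large $k$ with weight at least $1/2$.

Suppose none of the remaining blocks is wide, and take their greedy sequence from a large $k_1$. By (P2), all of them that serve $k_2,k_3,\dots$ contain $B_1$. By (P1), these blocks have infinite total weight, contradicting (5).

*Step 3: $\beta\ge\lambda-1$.* By Step 2, there is a wide block $B=(a,b]$, with $a$ as large as we wish, that properly contains no wide block. Since $r<3$, relation (7) gives $(r-1)(a+1)\le2a<b$ for large $a$.

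Take the greedy sequence of all blocks from $k_1=a+1$. A block serving $k_1$ has left end at most $2a$ and right end greater than $a$. So it contains $B$ or lies inside $B$, and in both cases it contains slot $2a+1$.

As long as $B_i$ is properly inside $B$, it is not wide. Then, by (P2), every block serving $k_{i+1}$ contains $B_i$, and hence contains slot $2a+1$. Since the lengths increase, there is a first index $C$ with $B_C\supseteq B$. By (P1) and (5), $C\le1+\beta$.

For $i<C$, we have $k_{i+1}\le rk_i-a+1$. With $\kappa=(a-1)/(r-1)$, this reads $k_{i+1}-\kappa\le r(k_i-\kappa)$. Moreover, $k_1-\kappa=(r-2+o(1))\kappa$ as $a\to\infty$, and $b\le rk_C$. Using (7), we obtain

$$\frac{(r-1)^2}{r-2}\le\frac{rk_C}{\kappa}\le r+r^{\lfloor1+\beta\rfloor}(r-2+o(1)).$$

Letting $a\to\infty$ gives $r^{\lfloor1+\beta\rfloor}(r-2)^2\ge1$. Hence $\lfloor1+\beta\rfloor\ge\lambda$. ■

## VI. Numerical Analysis

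The following table compares largest costs. The last two columns come from the construction in Theorem 6 and are upper bounds.

| $n$ | Prescribed in [1] | $W_1(n)$ | Ratio 3 | Ratio 4 |
|---|---|---|---|---|
| 10 | $3.6\times10^{15}$ | 41 | 1 | 1 |
| 20 | $1.3\times10^{43}$ | 38,381 | 22 | 1 |
| 30 | $1.8\times10^{75}$ | 60,626,655 | 32 | 2 |
| 100 | $9.3\times10^{355}$ | $>8\times10^{30}$ | 204 | 3 |

For example, relation (2) gives $c^*=(0,1,5,13,21,41,41,41,41,41)$ for $n=10$. The entry for $n=100$ uses $W_1(100)>\prod_{k=2}^{49}\lfloor100/k\rfloor$.

For 30 links, the largest size solved to optimality in [1], costs that guarantee a shortest frame fit in 26 bits. For 100 links, every predetermined choice with that guarantee needs more than 100 bits, while two bits suffice for ratio 4.

## VII. Conclusions

In this paper, we have determined the smallest predetermined integer slot costs under which the MILP of [1] always returns a shortest frame. The prescribed growth $n!\,n^{n-1}$ can be reduced to $\Lambda^n$, up to polynomial factors, and no further. Among fixed approximation ratios, polynomial costs attain exactly those greater than 2, and logarithmic costs attain exactly those of at least 4. The precise polynomial exponent for $2<r<4$, which we have located in an interval of length at most two, remains open. So does the constant in the exponent at $r=2$.

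## Appendix A

*Proof of Lemma 2.* Let link $u$ have transmitter $x_u$, receiver $y_u$, and length $l_u$. Its SINR requirement is

$$p_u\ge\sum_{v\ne u}A_{uv}p_v+\gamma\eta\,l_u^\alpha,\qquad A_{uv}=\gamma\Big(\frac{l_u}{|x_v-y_u|}\Big)^\alpha, \tag{8}$$

where the sum is over the other active links. We follow the construction of the graph and maintain three properties:

(a) The receivers are distinct from each other and from all transmitters.

(b) Adjacent links share a transmitter or satisfy $A_{uv}A_{vu}>1$. Nonadjacent links have distinct transmitters.

(c) Every independent set has positive powers with $p_u>\sum_{v\ne u}A_{uv}p_v$ for all its members.

Suppose a new clique is to be joined to $v$, and let $z=y_v$. For an isolated clique, let $z$ be an unused point. Fix $\theta\in(0,1/2)$ with $\gamma^2(4\theta)^{-\alpha}>1$. Give the new links the common transmitter $z+\theta\delta$ and distinct receivers in $[z+\delta,z+2\delta]$.

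For small $\delta$, the new nodes differ from all old ones, so (a) holds. A new link $u$ has $l_u\ge\delta/2$ and $|x_v-y_u|\le2l_v$. Hence $A_{uv}A_{vu}\ge\gamma^2(4\theta)^{-\alpha}>1$, which gives (b).

An independent set containing $u$ otherwise contains only old links $w\ne v$. By (a), neither end of such a link is at $z$. So $A_{uw}=O(\delta^\alpha)$ and $A_{wu}=O(1)$. Extending the old powers by $p_u=\delta^{\alpha/2}$ gives (c) for small $\delta$. There are finitely many independent sets, so one $\delta$ works for all of them.

To replace vertices by cliques, replace each link by copies with the same transmitter and slightly displaced receivers. The finitely many strict inequalities persist, so (a)–(c) still hold.

Finally, scale the powers in (c) below $P_{\max}$, and shrink all coordinates by a common factor. This leaves every $A_{uv}$ unchanged and makes the noise terms in (8) arbitrarily small. All independent sets become feasible. By (b) and (8), no adjacent pair is feasible. ■

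## Appendix B

*Proof of Lemma 3.* Choose the units of power and length so that $P_{\max}=\gamma\eta=1$. Relation (8) becomes

$$p_u\ge l_u^\alpha\Big(1+\gamma\sum_{v\ne u}p_v|x_v-y_u|^{-\alpha}\Big).$$

Let $\varphi(x)=1+\gamma(1+x)^{-\alpha}$. Choose $n-k$ distinct points $x_i$ so close to 1 that each number

$$\mu_i=x_i^{-\alpha}\varphi(x_i)/\varphi(1)$$

is within $1/(4n)$ of 1. Short link $i$ runs from $x_i$ to $x_i+\delta$.

Put $g_j=q_k$ for $j\le s_k$, and $g_j=q_k-1$ for $s_k<j\le k$. Then $\sum_jg_j=n-k$. Choose distinct numbers $\theta_j\in[g_j+\frac13,g_j+\frac23]$. Long link $j$ runs from $-l_j$ to the common receiver 0, where

$$l_j^{-\alpha}=1+\theta_j\gamma\varphi(1)\delta^\alpha .$$

All estimates below are for $\delta\to0$, with the other parameters fixed.

Consider long link $j$ together with a set $I$ of short links. Any feasible powers have $p_j\ge l_j^\alpha=1-o(1)$, and therefore

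$$p_i\ge\delta^\alpha(\varphi(x_i)-o(1)),\qquad i\in I. \tag{9}$$

The constraint of link $j$, with $p_j\le1$, then gives $\sum_{i\in I}\mu_i\le\theta_j+o(1)$. For small $\delta$, this implies $|I|\le g_j$.

Conversely, let $|I|\le g_j$. The powers $p_j=1$ and suitable $p_i=\delta^\alpha(\varphi(x_i)+o(1))$ satisfy the constraints of the short links. They also satisfy the constraint of link $j$, because $\sum_{i\in I}\mu_i\le g_j+\frac14<\theta_j$.

Thus long link $j$ can share a slot with any $g_j$ short links, and with no more. The long links conflict at their common receiver, and $\sum_jg_j=n-k$. Property 1 follows.

The short links by themselves are feasible with powers $\delta^\alpha(1+o(1))$. Since $\varphi>1$, these are less than the powers (9) that they need in any schedule of length $k$. A long link alone needs only $l_j^\alpha$, its least possible power. Property 2 follows. ■
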